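# Model Selection by the Non-Normality of Regression Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean squared training residual of a regression fit does not distinguish accuracy from overfitting. We show that higher residual moments do, provided the noise is independent and identically distributed, has stretched-exponential or lighter tails, and is not Gaussian. For fits whose errors are small and well spread, the skewness of the training residuals equals that of the noise sample multiplied by $1-3L/2\sigma^2$, up to an explicit remainder. Here $L$ is the realised mean squared error at the design points and $\sigma^2$ is the noise variance. A similar law holds at every order. We prove this for penalised least squares with arbitrary classes and penalties, where the complexity of the class enters the remainder with a polynomially small weight. When the noise has a density, we also prove it for arbitrary algorithms applied to binned data. Choosing the fit with the *least* normal residuals then satisfies an oracle inequality with leading constant tending to one. The rule needs no refitting, held-out data, degrees of freedom or noise estimate. For Gaussian noise, no rule based only on the data and the fitted values can achieve the same.

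**Keywords:** nonparametric regression, model selection, residual moments, oracle inequalities, universality

## 1. Introduction

Suppose that several models have been fitted to the same observations

$$Y_i=f(X_i)+R_i\qquad(1\le i\le N),\tag{1.1}$$

and that we are shown their residuals but not how they were computed. We wish to know which model is closest to $f$. Evans & Jones (2008) estimated the higher moments of the noise $R$ with this purpose in mind. They proposed choosing the model whose residual moments best match the estimates, found slight gains in experiments with moving averages, and left open whether more could be gained for more elaborate models.

We show that much more can be gained, by a different rule: one should *maximise* the departure of the residuals from normality. In its simplest form, the rule selects the model with the largest Jarque–Bera statistic. Bias adds a foreign term to each noise value, and overfitting replaces part of each noise value by a mixture of the others. To first order, both move the standardised residual distribution towards the Gaussian. They do so with exactly the weights they carry in the mean squared error.

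Our main assumptions are that the noise is identically distributed with light tails, and that the errors of the fits are diffuse in the sense of Definition 3. Under these assumptions we prove the following.

- Theorem 3.2 establishes the first-order law for penalised least squares. No convexity, continuity or stability is assumed.
- Theorem 3.4 establishes it for arbitrary functions of binned data, when the noise has a density.
- Corollary 3.5 deduces an oracle inequality for non-Gaussian noise, and Theorem 3.6 shows that Gaussian noise is a true exception.

In §5 we verify all the conditions on the fits in two problems with a Lipschitz regression function. In particular, for generic smooth $f$, the rule selects the size of a least squares regression tree (with small, well-populated leaves) with asymptotically minimal loss.

Existing selection methods with comparable guarantees need access to the fitting procedure. For linear smoothers, leading constant one is attained using the trace of the smoothing matrix (Li 1987; Arlot & Bach 2009). Bellec & Zhang (2021) treat Lipschitz estimators under Gaussian noise using their divergence, which misses the cost of search in discontinuous fits (Tibshirani 2015). Complexity penalties apply very generally, but give a constant greater than one and a complexity term at full weight (Birgé & Massart 2001; Baraud *et al.* 2014). Cross-validation (Arlot & Celisse 2010) and the upper bounds of Wainwright (2025) allow heteroscedastic noise, but require refitting. Rules that use only the residuals usually ask them to resemble the noise (Thurman & Fienup 2007; Rust & O'Leary 2008).

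Two earlier ideas are close to ours. Mammen (1996) quantified the drift of least squares residuals towards normality in a prescribed linear model of growing dimension. Maximising non-normality is the principle behind minimum entropy deconvolution (Donoho 1981) and independent component analysis, where the coefficient in (2.4) below also appears (Hyvärinen & Oja 1998). To our knowledge, it has not been shown before that this drift measures the realised loss of nonlinear, data-selected fits, or that it yields an oracle inequality.

### (a) Notation and Conditions

We condition on the design and identify functions with their vectors of values at $X_1,\dots,X_N$. Products and functions of vectors are taken coordinatewise. We write $\langle z\rangle=N^{-1}\sum_i z_i$, and $\|z\|$ for the Euclidean norm. The error, residual and loss of a fit $\hat f$ are

$$e=f-\hat f,\qquad \hat e=Y-\hat f=R+e,\qquad L=\langle e^2\rangle .\tag{1.2}$$

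Fix constants $A\ge1$ and $0<\kappa\le1/3$, and put $\eta=N^{-\kappa}$.

**Definition 1.** A *least squares fit* is a minimiser of $\|Y-g\|^2+\operatorname{pen}(g)$ over $g\in\mathcal G$. The set $\mathcal G\subset\mathbb R^N$ and the function $\operatorname{pen}:\mathcal G\to[0,\infty)$ are arbitrary, but do not depend on the noise. The fit has *complexity* $D\ge1$ if $\{g\in\mathcal G:\max_i|g_i-f_i|\le A\}$ can be covered by at most $\exp(D)$ balls of radius $1/N$ in the maximum norm.

**Definition 2.** Fix a partition of $\{1,\dots,N\}$ into bins of size at least $k$. A *$k$-binned fit* is any measurable function of the bin means of $Y$. It may also use the design and independent randomisation.

**Definition 3.** An error vector $e$ is *diffuse* if

$$\max_i|e_i|\le A\qquad\text{and}\qquad\langle|e|^3\rangle\le\eta^5\langle e^2\rangle .\tag{1.3}$$

The bound $\max_i|e_i|\le\eta^5$ is sufficient, so any polynomial rate of uniform consistency gives diffuse errors for some $\kappa$. Since $L^{3/2}\le\langle|e|^3\rangle$, every diffuse error has $L\le\eta^{10}$.

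We use the following conditions.

- **C.1** The $R_i$ are independent of the design and of each other, with common distribution $\Psi$. They have mean zero, and $\mathcal E\exp(|R|^\alpha)<\infty$ for some $\alpha>0$. Units are chosen so that $\mathcal E(R^2)=1$; our statistics are scale invariant.
- **C.2** There are at most $N^A$ candidate fits $\hat f_j$. Each is a least squares fit or a binned fit, and satisfies $\langle\hat e_j\rangle=0$.
- **C.3** The $X_i$ are independent with a common density on $[0,1]^m$ lying between $1/a$ and $a$, and $f$ has Lipschitz constant at most $b$.

Residuals sum to zero whenever there is an unpenalised intercept. Condition C.3 is used only in Theorem 3.6 and §5, where $\rho=N^{-2/(m+2)}$ denotes the minimax rate for $L$. Elsewhere the design and $f$ are arbitrary.

We write $x\lesssim y$ if $x\le C(\log N)^Cy$, and $x=\tilde{\mathcal O}(y)$ if $|x|\lesssim y$. A statement holds *with high probability* if, for each $A'$, the constants can be chosen so that it fails with probability at most $N^{-A'}$ for all large $N$. Polynomially many such statements can therefore be combined. Unless otherwise indicated, constants depend only on $\Psi$, $A$, $A'$, $\kappa$ and the order of the moments used.

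### (b) Optimal fits

A moving average over $k$ points shows what to expect. If its bias at an interior point is $\beta_i$, then

$$\mathcal E(\hat e_i^2)=1-\frac1k+\beta_i^2,\qquad \mathcal E(\hat e_i^3)=\Big(1-\frac1k\Big)\Big[\Big(1-\frac2k\Big)\mathcal E(R^3)+3\beta_i\Big]+\beta_i^3 .\tag{1.4}$$

Suppose the biases are small and average to zero. To first order, the second moment changes by the factor $1-1/k+\langle\beta^2\rangle$ and the third by $1-3/k$. Neither follows the risk $1/k+\langle\beta^2\rangle$. The skewness, however, changes by the factor

$$1-\tfrac32\big(1/k+\langle\beta^2\rangle\big).\tag{1.5}$$

Our task is to prove that this cancellation persists, for the realised loss, when the fit depends on the data in a nonlinear and discontinuous way.

## 2. Standardised Residual Moments

Let $H_q$ be the monic Hermite polynomial of degree $q\ge3$, so that $H_q''-xH_q'=-qH_q$. For a vector $z$ with sample variance $s^2=\langle z^2\rangle-\langle z\rangle^2>0$, define

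$$T_q(z)=\Big\langle H_q\Big(\frac{z-\langle z\rangle}{s}\Big)\Big\rangle,\qquad h_q=\mathcal EH_q(R).\tag{2.1}$$

Thus $T_3$ is the sample skewness and $T_4$ the sample excess kurtosis. For a fixed $Q\ge3$, we propose the rule

$$\hat\jmath=\arg\max_jS_Q(\hat e_j)\qquad\text{where}\qquad S_Q(z)=\sum_{q=3}^Q\frac{T_q(z)^2}{q!}.\tag{2.2}$$

The statistic $NS_4$ is that of Jarque & Bera (1987). The Gaussian distribution is determined by its moments, so every non-Gaussian $\Psi$ satisfying C.1 has $h_q\ne0$ for some $q\ge3$.

Fix $q$, and introduce the polynomials

$$v_p(x)=x^p-\mathcal E(R^p),\qquad u(x)=H_q'(x)-\mathcal EH_q'(R)-x\,\mathcal E\big(RH_q'(R)\big).\tag{2.3}$$

By construction and the Hermite equation,

$$\mathcal Eu(R)=0,\qquad\mathcal E\big(Ru(R)\big)=0,\qquad\mathcal Eu'(R)=-qh_q.\tag{2.4}$$

In proving high probability statements we condition on the event $\max_i|R_i|\le(\log N)^{2/\alpha}$. Its complement has *negligible* probability, meaning smaller than every power of $N$. After conditioning, the $R_i$ remain independent and identically distributed, and each moment changes negligibly. Moreover $|R_i|$, $|u(R_i)|$ and $|v_p(R_i)|$ for $p\le q$ are bounded by some $K\lesssim1$. The definitions of $h_q$, $u$ and $v_p$ continue to refer to $\Psi$.

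### (a) A uniform expansion

**Lemma 2.1.** *Subject to C.1, with high probability every diffuse $e$ with $\langle R+e\rangle=0$ satisfies $|T_q(R+e)-h_q|+|T_q(R)-h_q|\lesssim\eta$ and*

$$\big|T_q(R+e)-T_q(R)+\tfrac12qh_qL\big|\lesssim\eta L+\frac1N+\Omega(e),\tag{2.5}$$

*where*

$$\Omega(e)=|\langle u(R)e\rangle|+\sum_{p=1}^{q-1}\Big(\langle v_p(R)e\rangle^2+|\langle v_p(R)e^2\rangle|\Big).\tag{2.6}$$

*Proof.* By Hoeffding's inequality, $|\langle v_p(R)\rangle|\lesssim N^{-1/2}$ for all $p\le q$ with high probability. The rest of the proof is deterministic.

We have $T_q(z)=\Phi(\langle z\rangle,\dots,\langle z^q\rangle)$, where $\Phi$ is smooth near the vector $\mu$ of moments of $\Psi$. At $\mu$, the differential of the standard deviation is half that of the second moment. The chain rule therefore shows that $\sum_p\partial_p\Phi(\mu)x^p$ differs by a constant from

$$G(x)=H_q(x)-x\,\mathcal EH_q'(R)-\tfrac12x^2\,\mathcal E\big(RH_q'(R)\big),$$

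and $G'=u$.

Put $d_p=\langle(R+e)^p-R^p\rangle$. Since $e$ is bounded and $\langle e\rangle=-\langle R\rangle$,

$$|d_p|\lesssim|\langle v_{p-1}(R)e\rangle|+L+N^{-1/2}\lesssim L^{1/2}+N^{-1/2}\lesssim\eta .\tag{2.7}$$

This gives the first assertion. Taylor's theorem for $\Phi$ gives

$$T_q(R+e)-T_q(R)=\langle G(R+e)-G(R)\rangle+\tilde{\mathcal O}\Big(\sum_pd_p^2+\frac1N\Big).$$

By the first bound in (2.7), this remainder is within the right hand side of (2.5). Finally,

$$\langle G(R+e)-G(R)\rangle=\langle u(R)e\rangle+\tfrac12\langle u'(R)e^2\rangle+\tilde{\mathcal O}(\langle|e|^3\rangle).$$

By (2.4), $u'+qh_q$ is a linear combination of $v_1,\dots,v_{q-2}$. Together with (1.3), this proves (2.5). $\square$

The difficult term in (2.6) is the first. The similar quantity $\langle Re\rangle$ measures overfitting, and is typically as large as $L$. A uniform bound over the class gives nothing better for $\langle u(R)e\rangle$. We must use the way the fit was chosen, together with the orthogonality of $u(R)$ and $R$.

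## 3. Asymptotic Results

### (a) Least squares fits

We rotate the noise slightly towards $u(R)$. This preserves its mean and variance, so it barely changes the optimal value of the fitting problem. On the other hand, an optimiser correlated with $u(R)$ would gain at first order from the rotation. Comparing maxima through a smooth approximation follows Chatterjee (2005), and perturbing an objective to study its optimiser is familiar from work on universality (Montanari & Saeed 2022).

**Lemma 3.1.** *Let $(\xi_i,\zeta_i)$, $1\le i\le N$, be independent and identically distributed pairs with entries bounded by $K$ and*

$$\mathcal E\xi_i=\mathcal E\zeta_i=\mathcal E(\xi_i\zeta_i)=0,\qquad\mathcal E\xi_i^2=1,\qquad\tau^2=\mathcal E\zeta_i^2\le1 .$$

*Let $\Theta\subset\mathbb R^N$ have at most $\exp(D)$ elements, each satisfying $\|\theta\|\le r$ and $\sum_i|\theta_i|^3\le w$. For any function $c:\Theta\to\mathbb R$, put*

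$$V(z)=\max_{\theta\in\Theta}\{z\cdot\theta-c(\theta)\},\qquad\operatorname{gap}(\theta)=V(\xi)-\xi\cdot\theta+c(\theta).$$

*If $0<\eta\le1/2$ and $x\ge1$, then with probability at least $1-14\exp(-x)$ every $\theta\in\Theta$ satisfies*

$$|\zeta\cdot\theta|\le\eta^{-1}\operatorname{gap}(\theta)+CK^3\big(\eta r^2+\eta D+\eta^{-4}w+\eta^{-3}x\big),\tag{3.1}$$

*where $C$ is an absolute constant.*

*Proof.* Let $\beta=\eta^{-2}$ and

$$F(z)=\beta^{-1}\log\sum_{\theta\in\Theta}\exp\big(\beta(z\cdot\theta-c(\theta))\big),$$

so that $V\le F\le V+D/\beta$. Write $[\,\cdot\,]_z$ for the average over $\Theta$ with weights proportional to the summands. Then

$$|\partial_i^3F(z)|=\beta^2\big|[(\theta_i-[\theta_i]_z)^3]_z\big|\le8\beta^2[|\theta_i|^3]_z .$$

For non-decreasing $\varphi$, the derivative $\partial_i[\varphi(\theta_i)]_z$ is $\beta$ times the covariance of $\varphi(\theta_i)$ and $\theta_i$, which is non-negative. Hence $[\max(\theta_i,0)^3]_z$ is non-decreasing in $z_i$, and $[\max(-\theta_i,0)^3]_z$ is non-increasing. If $z$ and $z'$ differ only in coordinate $i$, it follows that on the whole segment between them

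$$|\partial_i^3F|\le8\beta^2\big([|\theta_i|^3]_z+[|\theta_i|^3]_{z'}\big).\tag{3.2}$$

For $|t|\le1/2$, let $Z(t)=(1-t^2\tau^2)^{1/2}\xi+t\zeta$, and let $\dot Z$ be its derivative in $t$. The coordinates of $Z$ and $\dot Z$ are bounded by $2K$. Each $Z_i$ has mean zero and variance one for all $t$, so

$$\mathcal E\dot Z_i=\mathcal E(\dot Z_iZ_i)=0.\tag{3.3}$$

Let $Z^{(i)}$ be $Z$ with its $i$th coordinate replaced by an independent copy $Z_i'$. By (3.2),

$$\partial_iF(Z)=\partial_iF(Z^{(i)})+(Z_i-Z_i')\,\partial_i^2F(Z^{(i)})+\varepsilon_i,\qquad|\varepsilon_i|\le64K^2\beta^2\big([|\theta_i|^3]_Z+[|\theta_i|^3]_{Z^{(i)}}\big).$$

Multiply by $\dot Z_i$ and take expectations. The vector $Z^{(i)}$ is independent of $(Z_i,\dot Z_i)$, so the first two terms vanish by (3.3). Since $Z^{(i)}$ has the same distribution as $Z$, summing over $i$ gives

$$\Big|\frac{d}{dt}\mathcal EF(Z(t))\Big|\le256K^3\beta^2\,\mathcal E\Big[\sum_i|\theta_i|^3\Big]_Z\le256K^3\beta^2w .$$

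Therefore

$$|\mathcal EV(Z(\pm\eta))-\mathcal EV(\xi)|\le\eta^2D+256K^3\eta^{-3}w.\tag{3.4}$$

The function $V$ is convex and $r$-Lipschitz. By Talagrand's inequality (Ledoux 2001, Corollary 4.10), such a function of independent variables in $[-2K,2K]$ lies within $CKr\sqrt x$ of its mean, except with probability $4\exp(-x)$. We apply this at $t=0,\pm\eta$. Hoeffding's inequality also gives $\max_\theta|\xi\cdot\theta|\le Kr\sqrt{2(D+x)}$, except with probability $2\exp(-x)$.

For $t=\pm\eta$, the inequality $V(Z(t))\ge Z(t)\cdot\theta-c(\theta)$ implies

$$t\,\zeta\cdot\theta\le V(Z(t))-V(\xi)+\operatorname{gap}(\theta)+\eta^2|\xi\cdot\theta| .$$

Insert the preceding bounds, divide by $\eta$, and use $r\sqrt x/\eta\le\eta r^2+\eta^{-3}x$ and $r\sqrt{2(D+x)}\le r^2+D+x$. This gives (3.1). $\square$

**Theorem 3.2.** *Subject to C.1 and C.2, with high probability every least squares fit $\hat f_j$ whose error is diffuse satisfies*

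$$\big|T_q(\hat e_j)-T_q(R)+\tfrac12qh_qL_j\big|\lesssim\eta L_j+\Delta_j,\tag{3.5}$$

*where, $D_j$ being the complexity of the fit,*

$$\Delta_j=\frac{\eta D_j+\eta^{-3}}{N}.\tag{3.6}$$

*Proof.* Fix $j$ and drop it from the notation. With $\theta=g-f$, the vector $\hat\theta=-e$ maximises $R\cdot\theta-c_0(\theta)$ over $\mathcal G-f$, where $c_0(\theta)=\frac12\|\theta\|^2+\frac12\operatorname{pen}(f+\theta)$.

Let $r^2$ range over the powers of two in $[1,2A^2N]$. For each $r$, consider the non-random set of diffuse $\theta\in\mathcal G-f$ with $\|\theta\|\le r$. If it is non-empty, partition it into at most $\exp(D)$ cells of diameter at most $2/N$ in the maximum norm. Let $\Theta$ contain one point from each cell, and let $c(\theta)$ be the infimum of $c_0$ over the cell of $\theta$. By (1.3) we may take $w=\eta^5r^2$.

If $\hat\theta$ lies in the cell of $\theta^*\in\Theta$, then every $\theta\in\Theta$ satisfies

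$$R\cdot\theta-c(\theta)\le R\cdot\hat\theta-c_0(\hat\theta)+2K\le R\cdot\theta^*-c(\theta^*)+4K.\tag{3.7}$$

Let $\xi_i$ be $R_i$ standardised under the conditioned distribution. Let $\zeta_i$ be a small constant multiple of $u(R_i)$, with its projections on $1$ and $\xi_i$ removed. By (2.4) these projections are negligible. Replacing $R$ by $\xi$ only changes the non-random function $c$ and rescales the objective by a factor tending to one. Thus $\operatorname{gap}(\theta^*)\lesssim1$ by (3.7), and Lemma 3.1 with $x=C\log N$ gives

$$N|\langle u(R)e\rangle|\lesssim\eta r^2+\eta D+\eta^{-3}.\tag{3.8}$$

Hoeffding's inequality over $\Theta$, with $\sum_i\theta_i^4\le Aw$, gives

$$N|\langle v_p(R)e\rangle|\lesssim r\sqrt D,\qquad N|\langle v_p(R)e^2\rangle|\lesssim\eta^{5/2}r\sqrt D+1.\tag{3.9}$$

In each bound, passing from $\theta^*$ to $\hat\theta$ costs $\tilde{\mathcal O}(1)$.

With high probability these bounds hold for all $j$ and $r$ together. For a diffuse fit, choose the least $r$ with $r\ge\|e\|$. Then $r^2\le2NL+1$, and in particular $r^2/N\le3\eta$. Hence $\Omega(e)\lesssim\eta L+\Delta$, and Lemma 2.1 completes the proof. $\square$

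### (b) Binned fits

For binned fits we need no optimality property, because the bin sums reveal very little about $u(R)$. Let $\mathcal F$ be the $\sigma$-field generated by the bin sums of the noise. For a polynomial $v$, put $\bar v_i=\mathcal E(v(R_i)\mid\mathcal F)$, computed under the conditioned distribution. By exchangeability, $\bar v$ is constant on each bin.

**Lemma 3.3.** *Suppose that C.1 holds, that $\Psi$ has a density, and that all bins have size at least $k$. Let $v$ be one of $u,v_1,\dots,v_{q-1}$, and let $z$ be an $\mathcal F$-measurable vector. Then with high probability*

$$\max_i|\bar v_i|\lesssim k^{-1/2},\qquad|\langle z\,(v(R)-\bar v)\rangle|\lesssim\sqrt{\langle z^2\rangle/N},\qquad\langle\bar u^2\rangle\lesssim k^{-3/2}+N^{-1}.\tag{3.10}$$

*Proof.* For a bin $B$ of size $n$, let $U_B=\sum_{i\in B}v(R_i)$ and $W_B=U_B-\mathcal E(U_B\mid\mathcal F)$. Hoeffding's inequality gives $\mathcal E\exp(U_B^2/CK^2n)\le2$. By Jensen's inequality the same holds for $\mathcal E(U_B\mid\mathcal F)=n\bar v_i$, which proves the first bound. It also holds for $W_B$ with a larger $C$.

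*Second bound.* Let $z_B$ be the mean of $z$ on $B$. Then

$$\sum_{i\in B}z_i(v(R_i)-\bar v_i)=z_BW_B+\sum_{i\in B}(z_i-z_B)v(R_i).\tag{3.11}$$

By Markov's inequality, with high probability $\mathcal E(\exp(W_B^2/CK^2n)\mid\mathcal F)\le N^C$ for every bin. Dividing the exponent by a multiple of $\log N$ and applying Jensen's inequality reduces the right hand side to $2$. On this event, each $W_B$ is conditionally centred and sub-Gaussian with variance proxy $\tilde{\mathcal O}(n)$.

For the last sum in (3.11), label the bin by the integers modulo $n$. The sum is the average over $s$ of

$$\sum_i(z_i-z_{s-i})v(R_i)=\sum_{\text{pairs }\{i,s-i\}}(z_i-z_{s-i})\big(v(R_i)-v(R_{s-i})\big).$$

For fixed $s$ the pairs are disjoint. By exchangeability, attaching independent random signs to their terms preserves the conditional distribution. The conditional moment generating function at $\lambda$ is therefore at most $\exp(4\lambda^2K^2\sum_{i\in B}z_i^2)$. By convexity, the same is true of the average over $s$.

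Thus both terms of (3.11) are conditionally sub-Gaussian with variance proxy $\tilde{\mathcal O}(\sum_{i\in B}z_i^2)$. Different bins are conditionally independent, and the second bound follows.

*Third bound.* We first show that, for $i$ in a bin of size $n$,

$$\mathcal E|\bar u_i|\le C/n.\tag{3.12}$$

We may assume that $n$ is large. We use a standard splitting argument (see Bally & Caramellino 2016). For large $N$, the conditioned noise density dominates a fixed bounded function $\psi_0\ge0$ with compact support and positive integral. The convolution $\psi_0*\psi_0$ is continuous. It therefore dominates $\epsilon_0\nu$, for some $\epsilon_0>0$ and some smooth compactly supported density $\nu$ with finite Fisher information $I(\nu)$.

Group the other noise variables of the bin in pairs. Each pair sum may be regarded as drawn from $\nu$ with probability $\epsilon_0$. Except with probability $C\exp(-cn)$, at least $2\ell$ pair sums are so drawn, where $\ell=\lfloor\epsilon_0n/10\rfloor$. Up to this error in total variation, the sum of the other variables has density $\phi*\phi*\pi$, where $\phi=\nu^{*\ell}$ and $\pi$ is a probability measure. The Cauchy–Schwarz inequality and the inequality of Stam (1959) give

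$$\|(\phi*\phi)''\|_1\le\|\phi'\|_1^2\le I(\phi)\le I(\nu)/\ell .$$

Hence, for any measurable function $\chi$ of the bin sum with $|\chi|\le1$,

$$\mathcal E\big(u(R_i)\chi\big)=\mathcal E\big(u(R_i)g(R_i)\big)+\mathcal O(\exp(-cn)),$$

where $|g|\le1$, $|g'|\le C$ and $|g''|\le C/n$. By (2.4), the constant and linear Taylor terms of $g$ contribute negligibly, and the remainder contributes $\mathcal O(1/n)$. Taking $\chi=\operatorname{sign}\bar u_i$ proves (3.12).

Now $N\langle\bar u^2\rangle$ is a sum over bins of independent terms $n\bar u_i^2$. With high probability all these terms are below some threshold $\Lambda\lesssim1$. Replace by zero any term exceeding $\Lambda$. Each modified term has mean at most $\sqrt{n\Lambda}\,\mathcal E|\bar u_i|\lesssim nk^{-3/2}$. Bernstein's inequality bounds their sum by $\tilde{\mathcal O}(Nk^{-3/2}+1)$. $\square$

**Theorem 3.4.** *Suppose that C.1 and C.2 hold and that $\Psi$ has a density. Then with high probability every $k$-binned fit $\hat f_j$ whose error is diffuse satisfies (3.5) with*

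$$\Delta_j=\eta^{-1}\big(k^{-3/2}+N^{-1}\big).\tag{3.13}$$

*Proof.* Condition on any auxiliary randomisation, and apply Lemma 3.3 with $z=e$ and $z=e^2$ for each fit. If $e$ is diffuse, we obtain

$$|\langle u(R)e\rangle|\lesssim\sqrt{L(k^{-3/2}+N^{-1})},\qquad\langle v_p(R)e\rangle^2\lesssim L/k,\qquad|\langle v_p(R)e^2\rangle|\lesssim Lk^{-1/2}+\sqrt{L/N}.$$

Both square roots are at most $\eta L+\Delta$. If $k^{-1/2}\le\eta$, then $Lk^{-1/2}\le\eta L$. Otherwise $L\le\eta^{10}\le k^{-5}\le\Delta$. Hence $\Omega(e)\lesssim\eta L+\Delta$, and Lemma 2.1 applies. $\square$

### (c) Selection

**Corollary 3.5.** *Suppose that C.1 and C.2 hold, that $\Psi$ has a density if binned fits are used, and that $h_q\neq0$ for some $3\le q\le Q$. With high probability the following holds. If rule (2.2) is applied to any subfamily whose errors are diffuse, then for every $j$ in that subfamily*

$$L_{\hat\jmath}\le\big(1+\tilde{\mathcal O}(\eta)\big)L_j+\tilde{\mathcal O}(\Delta_j+\Delta_{\hat\jmath}).\tag{3.14}$$

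*In particular, if $\Delta_j\lesssim\eta(L_j+\lambda)$ throughout the subfamily for some $\lambda\ge0$, then*

$$L_{\hat\jmath}\le\big(1+\tilde{\mathcal O}(\eta)\big)\min_jL_j+\tilde{\mathcal O}(\eta\lambda).\tag{3.15}$$

*Proof.* By Lemma 2.1, $T_q(\hat e_j)+T_q(R)=2h_q+\tilde{\mathcal O}(\eta)$. Multiplying the expansion (3.5) by this and summing over $q$ with weights $1/q!$ gives

$$S_Q(\hat e_j)=S_Q(R)-\gamma L_j+\tilde{\mathcal O}(\eta L_j+\Delta_j),\qquad\gamma=\sum_{q=3}^Q\frac{h_q^2}{(q-1)!}>0.\tag{3.16}$$

Now use $S_Q(\hat e_{\hat\jmath})\ge S_Q(\hat e_j)$ and rearrange. $\square$

The unknown term $S_Q(R)$ is the same for every fit. It therefore need not be estimated, and its sampling fluctuation does not limit the comparison. For diffuse least squares fits with $D_j\lesssim NL_j$ and $NL_j\ge\eta^{-4}$, we may take $\lambda=0$, and then $L_{\hat\jmath}/\min_jL_j\to1$.

The next theorem shows that non-normality is necessary, even if the noise distribution is known. It concerns rules that see the data and fitted values but not the classes or penalties.

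**Theorem 3.6.** *Let the noise be standard Gaussian, let the design be as in C.3, and let $b,\epsilon>0$. There is $c>0$ such that, with probability tending to one, the design has the following property. For every rule $\hat\jmath=\hat\jmath(X,Y,\hat f_1,\hat f_2)$, there exist a function $f$ with Lipschitz constant at most $b$ and two least squares fits satisfying C.2, with*

$$D_j\lesssim N\rho,\qquad\max_i|e_{j,i}|\le C\rho^{1/2}+|\langle R\rangle|,\qquad\min_jL_j=\langle R\rangle^2,$$

*for which $\Pr(L_{\hat\jmath}\ge c\rho)\ge\frac12-\epsilon$.*

For small $\kappa$, these fits are diffuse with high probability and have $\Delta_j\lesssim\eta\rho$. Hence no such rule satisfies (3.15).

*Proof.* Divide $[0,1]^m$ into $M=\lceil\rho^{-1/2}\rceil^m\asymp N\rho$ equal cubes. On each cube take $\pm b_0$ times the distance to its boundary, where $0<b_0\le b$, and subtract the sample mean of the resulting function. All these functions have Lipschitz constant at most $b_0$ and are bounded by $C\rho^{1/2}$.

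With probability tending to one, every cube contains of order $1/\rho$ design points, over which the distance to the boundary has sample variance of order $\rho$. The Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9) provides at least $2^{M/8}$ sign patterns that differ pairwise in at least $M/8$ places. The corresponding functions form a set $\mathcal H$ with

$$c_1b_0^2M\le\|g-g'\|^2\le C_1b_0^2M\qquad(g\ne g'\in\mathcal H).\tag{3.17}$$

Draw $f$ uniformly from $\mathcal H$. Independently draw standard Gumbel variables $\omega_g$, $g\in\mathcal H$, and let $f'$ minimise $\|Y-g\|^2-2\omega_g$ over $\mathcal H$. Given $(Y,f)$, the probability that $f'=g$ is proportional to $\exp(-\|Y-g\|^2/2)$. This is the posterior distribution of $f$, so $(Y,f,f')$ and $(Y,f',f)$ have the same distribution. Fano's inequality gives

$$\Pr(f'\ne f)\ge1-\frac{C_1b_0^2M/2+\log2}{\log|\mathcal H|}\ge1-2\epsilon$$

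for small $b_0$ and large $N$.

The vector $f+\langle Y\rangle$ is the least squares fit over the translates of $f$ by constants. The vector $f'+\langle Y\rangle$ is the least squares fit over all such translates of members of $\mathcal H$, with penalty $2(\max_{g'}\omega_{g'}-\omega_g)$. Their losses are $\langle R\rangle^2$ and $\langle R\rangle^2+\langle(f-f')^2\rangle$.

Label these two fits $1$ and $2$ by a fair coin. By the symmetry above, the coin is independent of $(Y,\hat f_1,\hat f_2)$. So with probability at least $\frac12-\epsilon$ the fits differ and the rule chooses $f'+\langle Y\rangle$, whose loss is then at least $c\rho$ by (3.17). Finally, fix values of $f$, $\omega$ and the coin for which the conditional probability is at least this average. $\square$

## 4. Practical Considerations

Some condition such as (1.3) is needed. If a fit misses a small proportion $\epsilon$ of the values of $f$ by a fixed amount $x$, the population skewness changes by $\epsilon(x^3-\frac32h_3x^2)+\mathcal O(\epsilon^2)$. A fit that misses a few tall peaks can therefore increase it.

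Diffuseness can be enforced using any pilot estimate with uniform error at most $\eta^5/3$. We discard every candidate that differs from the pilot by more than $2\eta^5/3$ at some design point. The survivors are diffuse, and they include every candidate whose uniform error is at most $\eta^5/3$.

The rule does not use the complexities $D_j$. In the analysis, a class may be split into polynomially many subclasses, since a minimiser over the class also minimises over any subclass containing it. For example, a lasso or best-subset fit that uses $s$ out of polynomially many predictors may be assigned $D\lesssim s+1$. Exact minimisation is not needed either. An excess of $\eta^2D_j$ in the objective adds at most that amount to (3.7), and leaves (3.8) unchanged.

As a guide to precision, suppose that $e$ is independent of the noise. After division by the slope $qh_q/2$, the term $\langle u(R)e\rangle$ has variance $4L/(J_qN)$, where $J_q=(qh_q)^2/\mathcal Eu(R)^2$. This is the variance of the corresponding cross term for a validation sample of size $J_qN$. For centred Gamma noise of shape $s$ one finds $J_3=2/(s+1)$, which equals one in the exponential case.

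Our guarantees are asymptotic, and their exponents are small. They concern the loss at the design points and rely on identically distributed noise. We have not investigated finite-sample performance.

## 5. Applications

In both examples, every condition on the fits is verified. Constants may now also depend on $m$, $a$, $b$ and the parameter $\delta$ below.

### (a) Regression trees

Fix $0<\delta\le1/(m+2)$. Let $\mathcal G_j$ consist of the functions that are constant on the leaves of some tree of axis-parallel splits with at most $j$ leaves. We require each leaf to have sides at most $N^{-\delta}$ and to contain at least $N^\delta$ design points. For each $j\le N^{1-\delta}$ with $\mathcal G_j$ non-empty, let $\hat f_j$ minimise the residual sum of squares over $\mathcal G_j$.

**Corollary 5.1.** *Suppose that C.1 and C.3 hold and that $h_q\ne0$ for some $3\le q\le Q$. With high probability, the tree selected by (2.2) satisfies*

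$$L_{\hat\jmath}\le(1+N^{-c})\min_jL_j+N^{-c}\rho\tag{5.1}$$

*with $c=\delta/12$. Suppose in addition that $f$ is fixed and continuously differentiable, and that all its first partial derivatives are non-zero at some interior point. Then $L_{\hat\jmath}/\min_jL_j\to1$ in probability.*

*Proof.* Boxes cut out at most $(N+1)^{2m}$ subsets of the design, so $D_j\lesssim j$. By Hoeffding's inequality, with high probability the noise mean is $\tilde{\mathcal O}(N^{-\delta/2})$ on every box containing at least $N^\delta$ points. The fitted values are leaf means, so C.2 holds and $\max_i|e_{j,i}|\lesssim N^{-\delta/2}$. All the errors are therefore diffuse with $\kappa=\delta/11$.

Let $j_0=C_0N\rho$, with $C_0$ a large constant. We claim that

$$j\lesssim NL_j\qquad\text{for all }j\ge j_0.\tag{5.2}$$

Take the finest regular grid with $j'\le j/(2a)$ cubes, so that $j'\asymp j$. With high probability this is an admissible tree. Let $P$ be the orthogonal projection onto the vectors that are constant on its cubes.

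The Lipschitz condition gives $\|f-Pf\|^2\le mb^2Nj'^{-2/m}\le j'/8$, and hence $|R\cdot(f-Pf)|\lesssim\sqrt{j'}$ with high probability. Also, $\|PR\|^2$ is a sum of $j'$ independent non-negative variables with means $1+o(1)$ and bounded second moments. It therefore exceeds $j'/2$, except with probability exponentially small in $j'$. Consequently

$$\|R+e_j\|^2\le\|Y-PY\|^2\le\|R\|^2-j'/4,$$

so that $|R\cdot e_j|\ge j'/8$. But (3.9) with $p=1$ gives $|R\cdot e_j|\lesssim\sqrt{(NL_j+1)j}$. This proves (5.2).

Thus $D_j/N\lesssim L_j+\rho$ for every $j$. Since $\eta^{-4}\le N^{1/3}\le N\rho$, we have $\Delta_j\lesssim\eta(L_j+\rho)$, and (3.15) gives (5.1).

For the last assertion, in view of (5.2) it suffices to show that $L_j\ge c_2\rho$ for all $j\le j_0$, with $c_2>0$ depending on $f$. Choose a cube $U$ on which every partial derivative has modulus at least $c_1>0$. Consider a leaf $B$ with fitted value $y$. Integrating along its longest side shows that $\{x\in B\cap U:|f(x)-y|\le t\}$ has volume at most $(2t/c_1)\operatorname{vol}(B)^{1-1/m}$. The sum over the leaves is at most $(2t/c_1)j_0^{1/m}$.

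Take $t$ to be a small multiple of $\rho^{1/2}$. Then $|f-\hat f_j|>t$ on at least half the volume of $U$. The family of all such exceedance sets has logarithmic shatter coefficient $\tilde{\mathcal O}(j_0)=o(N)$. By the Vapnik–Chervonenkis inequality, with probability tending to one each of them contains a fixed positive proportion of the design points. Hence $L_j\ge c_2\rho$. $\square$

### (b) Arbitrary learning algorithms

Take as bins the cubes of the regular grid with $\lfloor(N\rho^{5/6})^{1/m}\rfloor^m$ cells. The squared oscillation of $f$ within a bin is $\mathcal O(\rho^{1+1/(3m)})$, which is negligible compared with the minimax rate.

Let $g_j$ be the outputs of at most $N^A$ algorithms applied to the design and the bin means. They may be random forests, neural networks stopped at different times, or any other measurable procedures. Let $\tilde f(X_i)$ be the mean response over all bins meeting the ball of radius $\rho^{1/2}$ about $X_i$. Obtain $\hat f_j$ by clipping $g_j$ to the band $\tilde f\pm\rho^{1/4}$, and then adding a constant so that the residuals sum to zero.

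**Corollary 5.2.** *Suppose that C.1 and C.3 hold, that $\Psi$ has a density, and that $h_q\ne0$ for some $3\le q\le Q$. With high probability, the fit selected by (2.2) satisfies*

$$L_{\hat\jmath}\le(1+N^{-c})\min_j\langle(f-g_j)^2\rangle+N^{-c}\rho,\qquad c=\frac1{25(m+2)}.\tag{5.3}$$

*Proof.* With high probability every bin contains at least $k=\rho^{-5/6}/(2a)$ points, and every pilot average uses of order $1/\rho$ points. Thus $\max_i|f_i-\tilde f_i|\lesssim\rho^{1/2}$. The band then contains $f$, so clipping does not increase the loss. Recentring adds at most $\langle R\rangle^2\lesssim1/N$.

Each $\hat f_j$ is a $k$-binned fit with $\max_i|e_{j,i}|\lesssim\rho^{1/4}$, so its error is diffuse with $\eta=\rho^{1/25}=N^{-2c}$. Since $1/N\le\rho^{3/2}$, (3.13) gives $\Delta_j\lesssim\eta^{-1}\rho^{5/4}\le\eta\rho$. The result follows from (3.15). $\square$

## 6. Conclusion

Under light-tailed, identically distributed, non-Gaussian noise, the standardised moments of the training residuals record the realised loss of a fit, up to a common additive constant, a fixed slope and an explicit remainder. We have proved this for least squares fits with diffuse errors and, when the noise has a density, for binned fits with diffuse errors. Such fits can be compared without any knowledge of how they were computed, by choosing the one whose residuals are furthest from normal. Among the noise distributions satisfying C.1, the Gaussian is the only one for which no rule based on the data and fitted values achieves the oracle inequality (3.15) for diffuse least squares fits.

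## References

- Arlot, S. & Bach, F. 2009 Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.
- Arlot, S. & Celisse, A. 2010 A survey of cross-validation procedures for model selection. *Stat. Surv.* **4**, 40–79.
- Bally, V. & Caramellino, L. 2016 Asymptotic development for the CLT in total variation distance. *Bernoulli* **22**, 2442–2485.
- Baraud, Y., Giraud, C. & Huet, S. 2014 Estimator selection in the Gaussian setting. *Ann. Inst. H. Poincaré Probab. Stat.* **50**, 1092–1119.
- Bellec, P. C. & Zhang, C.-H. 2021 Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Stat.* **49**, 1864–1903.
- Birgé, L. & Massart, P. 2001 Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.
- Chatterjee, S. 2005 A simple invariance theorem. arXiv:math/0508213.
- Donoho, D. L. 1981 On minimum entropy deconvolution. In *Applied Time Series Analysis II*, pp. 565–608. Academic Press.
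- Evans, D. & Jones, A. J. 2008 Non-parametric estimation of residual moments and covariance. *Proc. R. Soc. A* **464**, 2831–2846.
- Hyvärinen, A. & Oja, E. 1998 Independent component analysis by general nonlinear Hebbian-like learning rules. *Signal Process.* **64**, 301–313.
- Jarque, C. M. & Bera, A. K. 1987 A test for normality of observations and regression residuals. *Int. Stat. Rev.* **55**, 163–172.
- Ledoux, M. 2001 *The Concentration of Measure Phenomenon*. American Mathematical Society.
- Li, K.-C. 1987 Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Stat.* **15**, 958–975.
- Mammen, E. 1996 Empirical process of residuals for high-dimensional linear models. *Ann. Stat.* **24**, 307–335.
- Montanari, A. & Saeed, B. 2022 Universality of empirical risk minimization. arXiv:2202.08832.
- Rust, B. W. & O'Leary, D. P. 2008 Residual periodograms for choosing regularization parameters for ill-posed problems. *Inverse Problems* **24**, 034005.
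- Stam, A. J. 1959 Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* **2**, 101–112.
- Thurman, S. T. & Fienup, J. R. 2007 Noise histogram regularization for iterative image reconstruction algorithms. *J. Opt. Soc. Am. A* **24**, 608–617.
- Tibshirani, R. J. 2015 Degrees of freedom and model search. *Stat. Sinica* **25**, 1265–1296.
- Tsybakov, A. B. 2009 *Introduction to Nonparametric Estimation*. Springer.
- Wainwright, M. J. 2025 Wild refitting for black box prediction. arXiv:2506.21460.
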